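\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{statement}[theorem]{Statement}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf 1}
\newcommand{\xerm}{\widehat x^{\rm ERM}}

\title{When Momentum Can Be Beaten:\\ Round Complexity of Noisy Quadratic Minimization for Every Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuned momentum uses only the extreme eigenvalues of the Hessian, whereas conjugate gradients exploit the whole spectrum. We determine how much of this advantage survives gradient noise. Consider quadratics of unrestricted dimension with additive noise, bounded queries, and spectrum in an arbitrary compact set $K$. At every batch size $b$, the number of rounds needed to match the empirical risk minimizer equals, up to logarithmic factors, the reciprocal of a weighted Green function of $K$ at the origin. The weight blurs the spectrum into the complex plane at the scale of the noise. The lower bound holds for all adaptive randomized methods. It is attained by a recursion built from the orthogonal polynomials of the blurred spectrum. When the signal-to-noise ratio of a batch is a power of the condition number $\kappa$, a spectrum with $n\lesssim\log^2\kappa$ distinct eigenvalues costs $\exp(\Theta(\sqrt n))$ rounds in the worst case, compared with $n$ for exact gradients. Thus $\kappa^{o(1)}$ rounds always suffice if $n\ll\log^2\kappa$, while $n\gg\log^2\kappa$ eigenvalues can force every method to take $\kappa^{1/2-o(1)}$ rounds.
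\end{abstract}

\section{Introduction}

A stochastic gradient method can be used for inference once its output is as good as the empirical risk minimizer (ERM) on the same samples. Averaged SGD has this property in the limit \citep{pj}. For a finite run on a quadratic, \citet{source} express the waiting time through a memory $B$ of the method, which is $\kappa$ for SGD and of order $\sqrt\kappa$ for heavy ball (HB) and Nesterov's method (NAG). They also find that two methods with the same order of memory can amplify noise very differently across the spectrum. With exact gradients, $\sqrt\kappa$ is only a worst case: $n$ distinct eigenvalues are removed in $n$ steps, whatever the condition number. But such speedups rely on cancellations that noise disturbs. This leads to the question:
\emph{Given the spectrum and the batch size, what is the shortest memory that any method can have?}

An answer has to track two things at once: the polynomial that removes the initial error, and the noise generated while that polynomial is applied.

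Several parts of the picture are known. With exact gradients, the best linear rate on a spectral set is the value of its Green function at the origin \citep{dtt}. Gaps in the spectrum can be exploited by cyclic or interleaved step sizes \citep{goujaud,kelner}. \citet{kelner} also prove a noiseless lower bound for unions of bands and an upper bound for a stochastic least-squares model. Polynomial lower bounds extend to randomized methods with exact matrix--vector products \citep{chewi,dem}. With noise, accelerated methods are optimal in terms of the extreme eigenvalues \citep{gl}, and the noise amplification of momentum is well understood \citep{mrj}. The closest work concerns rounding errors. \citet{greenbaum} bounds finite-precision conjugate gradients by polynomials that are small on short intervals around the eigenvalues. \citet{mms} show that $O(\log^2\kappa)$ eigenvalues can force such polynomials to have degree $\Omega(\kappa^{1/5})$. They expect the exponent $1/2$, and they point out that their result is not a lower bound for algorithms.
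\emph{We seek a lower bound for all algorithms and a method that attains it, for every spectrum and every noise level.}

Let the spectrum lie in a compact set $K\subset(0,\infty)$, let $R$ bound the initial error, and let $\sigma^2$ bound the variance of one sample. Write $\cL$ for the class of subharmonic functions on $\C$ with $u(z)\le\log(1+|z|)+O(1)$. For real $b>0$, put $\varepsilon_b:=\sigma/(R\sqrt b)$ and
\begin{equation}
 \Gamma_K(b):=\sup\Bigl\{u(0):\ u\in\cL,\ \ u(z)\le\frac{\dist(z,K)^2}{\varepsilon_b^2}\ \text{ for all }z\in\C\Bigr\},
 \qquad B_K(b):=\frac1{\Gamma_K(b)}.
 \label{eq:gamma}
\end{equation}
This is a weighted Green function in the sense of \citet{st}. The classical one only asks that $u\le0$ on $K$. We show that $B_K(b)$ is the optimal memory.

\paragraph{Contribution.}
\begin{itemize}
\item \textbf{A lower bound for all methods.}
With bounded queries, $m$ rounds cannot reduce the error below $\frac15e^{-108m/B_K(b)}R$. The method may be nonlinear and randomized, may choose its batch sizes adaptively, and may spread a batch over many points (Section~\ref{sec:main}).

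\item \textbf{A method that attains it.}
With one query point per round, $B_K(b)$ rounds times logarithmic factors give first-order equivalence with the ERM on all samples. Only a finite noise variance is needed (Section~\ref{sec:main}).

\item \textbf{The threshold for beating momentum.}
We bound $B_K(b)$ for all finite spectra and evaluate it for geometric ones. Table~\ref{tab} shows the resulting transition at $\log^2\kappa$ eigenvalues. For larger batches we find the exact exponent of $\kappa$ (Section~\ref{sec:gains}).

\item \textbf{Extension to an unknown spectrum.}
A method that knows neither $K$ nor $\sigma$ attains the memory $B_K(b/m^6)$ (Section~\ref{sec:ext}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{Rounds needed when $\mu/\varepsilon_b=\kappa^\tau$, for fixed $\tau>0$ and $\kappa,n\to\infty$ with $n\le\kappa$. Here $\mu=\min K$. The HB/NAG column is the necessary condition of \citet{source}.}
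\label{tab}
\small
\begin{tabular}{@{}lccc@{}}
\toprule
Spectrum & Exact gradients & Noise, tuned HB/NAG & Noise, best method\\
\midrule
Any $n$ points, $n\ll\log^2\kappa$ & $O(n)$ & $\gg\sqrt\kappa$ & $e^{O(\sqrt n)}=\kappa^{o(1)}$\\
Geometric, $n\lesssim\log^2\kappa$ & $O(n)$ & $\gg\sqrt\kappa$ & $e^{\Theta(\sqrt n)}$\\
Geometric, $n\gg\log^2\kappa$ & $O(n)$ & $\gg\sqrt\kappa$ & $\kappa^{1/2+o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

These results are worst cases over the dimension, so an eigenvalue may have any multiplicity. We count oracle rounds and do not charge for arithmetic or storage.

\paragraph{Organization.}
Section~\ref{sec:setup} describes the model. Section~\ref{sec:main} states the characterization, Section~\ref{sec:gains} applies it, and Section~\ref{sec:ext} removes the knowledge of $K$. All proofs are in the appendix.

\section{Problem Statement}
\label{sec:setup}

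We use the additive quadratic model of \citet{source}, with the interval of curvatures replaced by a general set. The objective is
\[
 f(x)=\tfrac12\langle x-x_\star,H(x-x_\star)\rangle,\qquad x\in\R^d,
\]
and a call at $s$ returns $H(s-x_\star)+\xi$. The starting point is the origin. Put $\mu:=\min K$, $L:=\max K$, and $\kappa:=L/\mu$. Throughout, $C$ denotes a universal constant that may change from line to line.

\begin{assumption}[Problem class]
\label{ass}
The dimension $d$ is arbitrary, $H$ is symmetric with spectrum in $K$, and $\|x_\star\|\le R$. The noises of different calls are i.i.d.\ and centered, and their covariance $\Sigma$ satisfies $\tr\Sigma\le\sigma^2$.
\end{assumption}

\paragraph{Batching and methods.}
A \emph{method} makes $N=mb$ calls in at most $m$ rounds and returns a point $\widehat x$. The number and the locations of the calls in a round may depend measurably on the answers of earlier rounds and on private randomness. The method knows $d,K,R,\sigma,m,b$. It is \emph{bounded} if every query has norm at most $2R$. It is \emph{simple} if it is bounded and each round consists of $b$ calls at one point.

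Some restriction on the queries is needed. Otherwise, calls at $\pm tv$ with $t\to\infty$ reveal $Hv$ to any accuracy, which uses the quadratic model arbitrarily far from the solution. Our lower bound only involves the mean squared distance of the queries from $x_\star$. A spread of this kind also controls the nonlinear remainder in \citet{source}.

\paragraph{Offline reference.}
With $\bar\xi$ the mean of all $N$ noises, the ERM is $\xerm=x_\star-H^{-1}\bar\xi$. Its covariance is $V_\star/N$, where $V_\star=H^{-1}\Sigma H^{-1}$. The signal-to-noise ratios of one batch and of the whole sample are
\[
 \theta_b:=\frac{\mu R\sqrt b}{\sigma}=\frac\mu{\varepsilon_b},\qquad
 \theta_N:=\frac{\mu R\sqrt N}{\sigma}.
\]
Along a sequence of parameters with $\theta_N\to\infty$, we call a method \emph{calibrated} if
\[
 \frac{\sqrt N}{\sigma}\,\|H(\widehat x-\xerm)\|\longrightarrow0
\]
in probability, uniformly over Assumption~\ref{ass}.

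\section{The optimal memory}
\label{sec:main}

We first state the characterization, and then explain why the quadratic weight in \eqref{eq:gamma} appears in both bounds.

\begin{statement}[Round complexity for every spectrum]
\label{st:main}
Let $K,R,\sigma,b$ and $m\ge3$ vary in any way such that $\theta_N\to\infty$, and put $\ell:=\log(m\kappa\theta_N)$.
\begin{enumerate}
\item If some bounded method is calibrated, then eventually
\[
 m\ge\tfrac1{108}\,B_K(b)\log(\theta_N/15).
\]
\item Some simple method is calibrated whenever
\[
 m\gg B_K\Bigl(\frac b{\log m}\Bigr)\frac{\ell^2}{\log\theta_N}.
\]
\end{enumerate}
\end{statement}

Theorems~\ref{thm:lower} and~\ref{thm:upper} are the nonasymptotic versions. We always have $B_K(b/\log m)\le B_K(b)\log m$, so the two thresholds differ by a factor $O(\ell^3)$. If $\theta_b\ge\kappa^\tau$ for a fixed $\tau>0$, then $\ell\asymp\log\theta_N$. The thresholds then have the same order, apart from the replacement of $b$ by $b/\log m$.

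The lower bound already requires order $B_K(b)$ rounds to reach the error $R/10$. Up to logarithms, full statistical efficiency therefore costs no more than a constant reduction of the error. At a fixed budget $N$, the critical batch is the solution of $bB_K(b)\approx N$, with the same logarithmic slack.

Theorem~\ref{thm:upper} also controls individual contrasts. Suppose that $\Sigma$ has a bounded condition number and that $\sigma^2/\|\Sigma\|$ is at most polynomial in $m\kappa\theta_N$. Then $c^\top(\widehat x-\xerm)$ is negligible relative to the standard error $(c^\top V_\star c/N)^{1/2}$ for every $c\ne0$.

\paragraph{Why the blur is necessary.}
In high dimension, every run of a method can be compared with a linear scheme that forms queries from past answers through a nilpotent matrix $A$. At an eigenvalue $\lambda$, the noise enters the queries through $A(I-\lambda A)^{-1}$, so bounded queries bound the Frobenius norm of this matrix. The same matrix generates the Taylor expansion of the residual polynomial at $\lambda$. An inequality of \citet{carleman} then limits the growth of that polynomial to $\exp(Cm|z-\lambda|^2/\varepsilon_b^2)$, for all complex $z$.

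\paragraph{Why the blur is sufficient.}
We run the recurrence of the polynomials that are orthonormal for the planar weight $\exp(-\dist(z,K)^2/h^2)$. Its noise gain at $\lambda$ is exactly the Frobenius norm of the divided difference $q\mapsto(q(z)-q(\lambda))/(z-\lambda)$. On polynomials of degree $k$, the square of this norm is $O(h^{-2}\log k)$, whatever the set $K$. The growth in $k$ must be this slow, because a polynomial loss in the batch size can change the exponent of $\kappa$. The recurrence gives an approximate Newton step. We apply it to an averaged gradient, following the online--offline bridge of \citet{source}.

\section{Gains over momentum and their limits}
\label{sec:gains}

We now evaluate the memory. For every $K$, Lemma~\ref{lem:basic} gives
\begin{equation}
 \theta_b^{-2}\le B_K(b)\le6\max\{\theta_b^{-2},\sqrt\kappa\}.
 \label{eq:range}
\end{equation}
The spectrum is thus irrelevant while $\theta_b^2\le\kappa^{-1/2}$. For larger batches the memory of momentum stays at $\sqrt\kappa$, whereas $B_K(b)$ may keep decreasing. Put $T:=\log^+\theta_b$.

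\begin{statement}[Finite spectra]
\label{st:finite}
\leavevmode
\begin{enumerate}
\item If $K$ has at most $n$ points and $T>0$, then
\[
 B_K(b)\le\frac nT\exp\Bigl(2\sqrt{n\log\kappa/T}\Bigr).
\]
\item Let $K=\{\mu\kappa^{j/n}:0\le j\le n\}$, where $n\ge1$ and $\kappa\ge8$. Put $T_\pm:=T\pm(3\log(n\kappa)+5)$, and let $a_\pm\in(0,\frac12)$ solve
\[
 a_\pm\tan(\pi a_\pm)=\frac{\pi n}{T_\pm\log\kappa}.
\]
Then $B_K(b)\ge\kappa^{a_+}/(3T_+)$. If $T_->0$, so that $a_-$ is defined, then also $B_K(b)\le55\,n\,\kappa^{a_-}$.
\end{enumerate}
\end{statement}

Appendix~\ref{app:finite} proves these bounds and combines them with Statement~\ref{st:main} as follows.

\begin{statement}[Transition to the momentum rate]
\label{st:transition}
Let $\kappa\to\infty$ and $n\to\infty$ with $n\le\kappa$.
\begin{enumerate}
\item Let $\theta_b=\kappa^\tau$ for a fixed $\tau>0$. For every $K$ with at most $n+1$ points, calibration is possible in $\min\{e^{C_\tau\sqrt n},\sqrt\kappa\log^2\kappa\}$ rounds. For the geometric spectrum, a calibrated bounded method needs
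\[
 m\ge\exp\bigl(c_\tau\min\{\sqrt n,\log\kappa\}\bigr)
 \qquad\text{and}\qquad
 m\ge c_\tau\,\kappa^{1/2-C_\tau(\log\kappa)^2/n}.
\]
\item Let $\log\kappa\ll T=\kappa^{o(1)}$ and $n/(T\log\kappa)\to x\in(0,\infty)$. For the geometric spectrum, $\kappa^{a+o(1)}$ rounds are necessary and sufficient, where $a\in(0,\frac12)$ solves $a\tan(\pi a)=\pi x$.
\end{enumerate}
\end{statement}

In the setting of part 1, about $\log^3\kappa$ known eigenvalues force $\Omega(\sqrt\kappa)$ rounds on every bounded method. With exact gradients the same problem takes $O(\log^3\kappa)$ rounds. For gradient noise, this gives the exponent that \citet{mms} anticipated for rounding errors, as a bound on all algorithms. Part 2 describes the whole passage from exponent $0$ to exponent $1/2$.

\section{Extension: unknown spectrum}
\label{sec:ext}

The method of Statement~\ref{st:main} is tuned to $K$, as momentum is tuned to $[\mu,L]$. The same estimates also apply to GMRES \citep{ss} with inexact products \citep{szyld}, which needs no tuning.

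\begin{statement}[Calibration without spectral information]
\label{st:adaptive}
There is a simple method that depends only on $m$, $b$, and $R$, and that is calibrated along every sequence with $m\to\infty$, $\theta_N\to\infty$, and
\[
 m\ge40\,B_K(b/m^6)\,\log m\,\log(\kappa\theta_N).
\]
\end{statement}

The proof is in Appendix~\ref{app:adaptive}. If $\theta_b=\kappa^\tau$ and $1\ll n\ll\log^2\kappa$, then $m=e^{C_\tau\sqrt n}$ satisfies $m^6=\kappa^{o(1)}$. By Statement~\ref{st:finite}, the first row of Table~\ref{tab} is therefore attained without knowing the eigenvalues.

\section{Conclusion}

Gradient noise limits the resolution at which a method can use the spectrum, and one extremal problem measures the resulting cost at every batch size. It identifies the spectra on which momentum is essentially optimal and those on which it is far from optimal. We do not know whether the logarithmic gap in Statement~\ref{st:main} can be closed, or whether the factor $m^6$ in Statement~\ref{st:adaptive} can be made logarithmic.

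\appendix

\section{Basic Properties of the Weighted Green Function}

Call $u$ \emph{admissible for $b$} if it satisfies the constraints in \eqref{eq:gamma}.

\begin{lemma}
\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] $\Gamma_K(b)\le\Gamma_K(tb)\le t\,\Gamma_K(b)$ for $t\ge1$.
\item[(b)] $\Gamma_K(b)\le\min\{\theta_b^2,\,1+\log^+\theta_b\}$.
\item[(c)] If $u\in\cL$ and $u(z)\le0$ whenever $\dist(z,K)\le\varepsilon_b$, then $u$ is admissible for $b$.
\item[(d)] $\Gamma_K(b)\ge\frac16\min\{\theta_b^2,\kappa^{-1/2}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constraint weakens as $b$ grows, and if $u$ is admissible for $tb$, then $u/t$ is admissible for $b$. This gives (a).

By the maximum principle outside a disc, a function $u\in\cL$ with $u\le M$ on $\{|z-\lambda|\le r\}$ satisfies $u(z)\le M+\log^+(|z-\lambda|/r)$ everywhere. This gives (c), because $\log^+t\le t^2$. With $(\lambda,r,M)=(\mu,\varepsilon_b,1)$ it gives the second bound in (b). The first is the constraint at $z=0$.

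For (d), let $g(z)=\operatorname{arcosh}\bigl((|z-\mu|+|z-2L|)/(2L-\mu)\bigr)\in\cL$ be the Green function of $[\mu,2L]$. Put $\beta=(2\kappa-1)^{-1/2}\le1$ and $t=\dist(z,K)/\mu$. The triangle inequality and the AM--GM inequality give
\[
 g(z)\le2\operatorname{arsinh}(\beta\sqrt t)\le2\beta\sqrt t\le\tfrac12\beta(3+t^2),
 \qquad g(0)=2\operatorname{arsinh}\beta\ge\tfrac74\beta.
\]
Hence $\min\{1,2\theta_b^2/\beta\}\,(g-\frac32\beta)$ is admissible, and its value at $0$ is at least $\frac14\min\{\beta,2\theta_b^2\}$.
\end{proof}

\section{The Lower Bound for Arbitrary Methods}

This section proves a tradeoff between the final error and the spread of the queries $s_1,\dots,s_N$. The method need not be bounded.

\begin{theorem}[Error versus spread]
\label{thm:lower}
Let $\varsigma,\eta>0$ and $0<\delta<\frac15\exp\{-m\Gamma_K(12\varsigma b)\}$. For every method there is a problem with Gaussian noise that satisfies Assumption~\ref{ass} and for which
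\[
 \Pp\Bigl\{\frac1N\sum_{i=1}^N\|s_i-x_\star\|^2\le\varsigma R^2
 \ \text{ and }\ \|\widehat x-x_\star\|\le\delta R\Bigr\}\le\eta.
\]
\end{theorem}

\begin{proof}
Rescale so that $R=1$. A \emph{scheme} is a pair $(A,c)\in\R^{N\times N}\times\R^N$ with $A^m=0$. For a scheme, define
\[
 M(z)=(I-zA)^{-1},\qquad p(z)=1+z\,c^\top M(z)\one .
\]
Then $p$ is a polynomial of degree at most $m$ with $p(0)=1$. For $\lambda\in K$, put
\[
 \mathsf a(\lambda)=\frac{\sigma^2\|AM(\lambda)\|_F^2+\|M(\lambda)\one\|^2}N,\qquad
 \mathsf e(\lambda)=\sigma^2\|M(\lambda)^\top c\|^2+p(\lambda)^2>0 .
\]

\paragraph{Growth in the Complex Plane.}
We claim that
\begin{equation}
 |p(z)|\le2\sqrt{\mathsf e(\lambda)}\,\exp\bigl\{N\mathsf a(\lambda)|z-\lambda|^2/\sigma^2\bigr\},
 \qquad z\in\C,\ \lambda\in K.
 \label{eq:growth}
\end{equation}
Let $X$ be a nilpotent complex $N\times N$ matrix. The singular values of $I-X$ have product one, and their squares sum to $N+\|X\|_F^2$. Applying $y\le e^{y-1}$ to the $N-1$ largest squares gives Carleman's inequality
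\[
 \|(I-X)^{-1}\|^2\le\exp(1+\|X\|_F^2).
\]
Take $X=(z-\lambda)AM(\lambda)$. The identities $M(z)=(I-X)^{-1}M(\lambda)$ and $zM(z)-\lambda M(\lambda)=(z-\lambda)M(\lambda)M(z)$ yield
\[
 p(z)=p(\lambda)+(z-\lambda)\,c^\top M(\lambda)(I-X)^{-1}M(\lambda)\one .
\]
With $t=|z-\lambda|\sqrt{N\mathsf a(\lambda)}/\sigma$ we have $\|X\|_F\le t$, so $|p(z)|\le\sqrt{\mathsf e(\lambda)}\,(1+te^{(1+t^2)/2})$. Since $t\le e^{(t^2-1)/2}$, this proves \eqref{eq:growth}.

\paragraph{A Hard Spectral Measure.}
Let $K_0\subset K$ be a finite $r$-net, where $12\varsigma Nr^2/\sigma^2\le\log(5/\sqrt{24})$. Associate with each scheme the vector $\mathsf a/(2\varsigma)+\mathsf e/(2\delta^2)\in\R^{K_0}$.

Suppose that a convex combination of such vectors, with weights $\alpha_j$, has all entries below $3$. Then $\sum_j\alpha_j\mathsf a_j\le6\varsigma$ and $\sum_j\alpha_j\mathsf e_j\le6\delta^2$ on $K_0$. Apply \eqref{eq:growth} at the point of $K_0$ nearest to $z$. By concavity of the logarithm,
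\[
 \sum_j\alpha_j\log|p_j(z)|
 \le\log(\sqrt{24}\,\delta)+\frac{6\varsigma N}{\sigma^2}\dist(z,K_0)^2
 \le\log(5\delta)+\frac{12\varsigma N}{\sigma^2}\dist(z,K)^2 .
\]
Thus $u=m^{-1}\{\sum_j\alpha_j\log|p_j|-\log(5\delta)\}$ is admissible for $12\varsigma b$. But $u(0)=-m^{-1}\log(5\delta)>\Gamma_K(12\varsigma b)$, a contradiction.

The convex hull of these vectors is therefore disjoint from $(-\infty,3)^{K_0}$. A separating hyperplane gives a probability measure $\nu$ on $K_0$ such that
\begin{equation}
 \frac1{2\varsigma}\int\mathsf a\,d\nu+\frac1{2\delta^2}\int\mathsf e\,d\nu\ge3
 \qquad\text{for every scheme.}
 \label{eq:hard}
\end{equation}

\paragraph{Reduction to Schemes.}
We use a random rotation, in the spirit of the block Krylov reduction of \citet{chewi}. Split $\R^d$ into blocks of dimension $D>2N+2$, one for each $\lambda\in K_0$. On block $\lambda$, let $H=\lambda I$, let $x_\star$ equal $\sqrt{\nu(\lambda)}\,\mathbf e_1$, and let the $i$th noise equal $\sigma\sqrt{\nu(\lambda)}\,\zeta_{i,\lambda}$, where the $\zeta_{i,\lambda}\sim\mathcal N(0,I_D/D)$ are independent. Every rotation of this problem satisfies Assumption~\ref{ass}.

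Run the method on the problem rotated by an independent Haar orthogonal matrix $U$. Equivalently, run it on the fixed problem, applying $U^\top$ to its queries and its output, and $U$ to the answers. From now on, $s_i$, the answers $g_i$, and $\widehat x$ refer to the fixed problem.

We reveal $U$ gradually. At each moment it is known on a subspace $V$, initially $\{0\}$. Given the past, it is uniform among the orthogonal matrices with that restriction.
\begin{itemize}
\item To apply $U^\top$ to a vector, split the vector along $UV$ and $(UV)^\perp$. The first part has a known image in $V$. The image of the second part, if nonzero, has a uniform direction in $V^\perp$. Generate this direction by projecting a fresh vector $z_i\sim\mathcal N(0,I_d/D)$ onto $V^\perp$, and add it to $V$.
\item To apply $U$ to an answer, add the answer to $V$ and sample the missing image.
\end{itemize}
Within a round we process all queries before any answer. At most $N+1$ vectors $z_i$ are used, and they are independent of each other and of the noises. At all times, $V$ lies in the span of the $z_i$ and of the answers already processed.

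Stack the queries, answers, noises, and vectors $z_i$ as the rows of $S,G,\Xi,Z$. We have shown that
\[
 S=AG+A'Z,\qquad \widehat x^\top=c^\top G+c'^\top Z,
\]
with random coefficients, where $A_{ij}=0$ unless call $j$ belongs to an earlier round than call $i$. Hence $A^m=0$, and $(A,c)$ is a scheme for every realization. Restricted to block $\lambda$, we have $G=\lambda(S-\one x_\star^\top)+\Xi$. Solving gives, on that block,
\[
 S-\one x_\star^\top=AM(\lambda)\Xi-M(\lambda)\one x_\star^\top+(\cdots)Z,\qquad
 (\widehat x-x_\star)^\top=c^\top M(\lambda)\Xi-p(\lambda)x_\star^\top+(\cdots)Z .
\]

In each block, consider the $2N+2$ vectors consisting of $\mathbf e_1$, the $\zeta_{i,\lambda}$, and the components of the $z_i$. Their Gram matrix tends to the identity in probability as $D\to\infty$. Choose $D$ so that, with probability at least $1-\eta$, all these Gram matrices dominate $I/2$. This bound applies to all coefficients simultaneously, including random ones. On this event we may therefore drop the coefficients of $Z$ and sum over the blocks:
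\[
 \frac1N\sum_i\|s_i-x_\star\|^2\ge\frac12\int\mathsf a\,d\nu,\qquad
 \|\widehat x-x_\star\|^2\ge\frac12\int\mathsf e\,d\nu .
\]
By \eqref{eq:hard}, the event in the theorem then fails. Its probability is at most $\eta$ on average over $U$, and hence for some fixed $U$.
\end{proof}

\begin{proof}[Proof of Statement~\ref{st:main}, part 1]
A bounded method satisfies the spread condition with $\varsigma=9$. By Chebyshev's inequality, $\|\bar\xi\|\le2\sigma/\sqrt N$ with probability at least $3/4$. So a calibrated method eventually has $\|\widehat x-x_\star\|\le3R/\theta_N$ with probability at least $1/2$, on every problem. Theorem~\ref{thm:lower} and Lemma~\ref{lem:basic}(a) give $\log(\theta_N/15)\le m\Gamma_K(108b)\le108\,m\Gamma_K(b)$.
\end{proof}

\section{A Method with Optimal Memory}

We first construct a solver for $Hy=v$ that uses only bounded noisy queries, and then use it for Newton steps.

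\subsection{Polynomials on the Blurred Spectrum}

Fix a width $0<h\le\mu/2$ and a degree $k\ge4$. Put
\[
 K'=K/h,\quad \vartheta=\mu/h,\quad \rho(z)=\dist(z,K'),\quad w=e^{-\rho^2},\quad
 \|q\|_w^2=\frac1\pi\int_\C|q|^2w ,
\]
where integrals over $\C$ are with respect to area. Let $\phi_0,\dots,\phi_k$ be the orthonormal polynomials of degrees $0,\dots,k$, with positive leading coefficients. They are real because $w(\bar z)=w(z)$. On polynomials of degree at most $k$, define
\[
 (D_\lambda q)(z)=\frac{q(z)-q(\lambda)}{z-\lambda}.
\]
Since $w(x+iy)\le e^{-y^2}$, for every real $\lambda$ and every $r>0$ we have
\begin{equation}
 \frac1\pi\int_{|z-\lambda|\ge r}\frac{w}{|z-\lambda|^2}
 \le\frac2\pi\iint\frac{e^{-y^2}}{r^2+x^2}\,dx\,dy=\frac{2\sqrt\pi}r .
 \label{eq:strip}
\end{equation}

\begin{lemma}[Logarithmic noise gain]
\label{lem:gain}
For every $\lambda\in K'$,
\[
 \sum_{j=0}^k\phi_j(\lambda)^2\le1,\qquad
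 \|D_\lambda q\|_w\le4\|q\|_w,\qquad
 \sum_{j=0}^k\|D_\lambda\phi_j\|_w^2\le9+2\log(k+2).
\]
\end{lemma}

\begin{proof}
Let $q=\sum_ic_i(z-\lambda)^i$ be a complex polynomial of degree at most $k$ with $\|q\|_w=1$. Since $w\ge e^{-|z-\lambda|^2}$, we have $\sum_ii!\,|c_i|^2\le1$. The Cauchy--Schwarz inequality gives
\begin{equation}
 |q(z)|^2\le e^{|z-\lambda|^2}\quad(z\in\C),\qquad
 |D_\lambda q(z)|^2\le e-1\quad(|z-\lambda|\le1).
 \label{eq:fock}
\end{equation}
Taking suprema over $q$ gives the same bounds for $\sum_j|\phi_j(z)|^2$ and $\sum_j|D_\lambda\phi_j(z)|^2$. The case $z=\lambda$ is the first claim.

For $|z-\lambda|>1$, use $|D_\lambda q(z)|^2\le2(|q(z)|^2+|q(\lambda)|^2)/|z-\lambda|^2$. With \eqref{eq:strip} and \eqref{eq:fock}, this gives $\|D_\lambda q\|_w^2\le(e-1)+2+4\sqrt\pi<16$, which is the second claim. Summing the same estimate over the basis gives
\[
 \sum_j\|D_\lambda\phi_j\|_w^2\le(e-1)+4\sqrt\pi+\frac2\pi\int_{|z-\lambda|>1}\frac{\varpi(z)}{|z-\lambda|^2},
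 \qquad\varpi:=w\sum_j|\phi_j|^2 .
\]
Applying \eqref{eq:fock} with the point of $K'$ nearest to $z$ shows that $\varpi\le1$. Also $\int\varpi=\pi(k+1)$. Under these two constraints, the last integral is largest when $\varpi$ is the indicator of $1<|z-\lambda|^2<k+2$. It then equals $\pi\log(k+2)$.
\end{proof}

To pass from a subharmonic function to a polynomial we use the $\bar\partial$ method, a standard tool for weighted polynomials \citep[see, e.g.,][]{berman}. We need the planar case of \citet[Theorem~4.4.2]{hormander}: if $\varphi$ is subharmonic on $\C$ and $\int|g|^2e^{-\varphi}<\infty$, then $\partial\psi/\partial\bar z=g$ has a solution with
\begin{equation}
 \int|\psi|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}.
 \label{eq:hormander}
\end{equation}

\begin{lemma}[Residual polynomial]
\label{lem:poly}
Suppose that
\begin{equation}
 \Lambda:=\frac k2\,\Gamma_K\Bigl(\frac{\sigma^2}{4kR^2h^2}\Bigr)\ge7\log(L/h).
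 \label{eq:cond}
\end{equation}
Then there is a real polynomial $Q$ of degree less than $k$ such that $Q$ and $P:=1-zQ$ satisfy
\[
 \|P\|_w^2\le C(L/h)^6e^{-\Lambda}\le C/\vartheta,\qquad\|Q\|_w^2\le C/\vartheta .
\]
\end{lemma}

\begin{proof}
Take an admissible $u_0$ that attains at least half of the supremum in \eqref{eq:cond}, and put $u(z)=ku_0(hz)$. Then $u\le\rho^2/4$ and $\Lambda\le u(0)\le\vartheta^2/4$. The function $\varphi(z)=\max_{|\zeta|\le1}u(z+\zeta)$ is upper semicontinuous and is a supremum of subharmonic functions, so it is subharmonic. It satisfies
\[
 \varphi\ge\Lambda\ \text{ on }\{|z|\le1\},\qquad
 \varphi\le\tfrac12(\rho^2+1),\qquad
 \varphi\le k\log(1+|z|)+O(1).
\]
Fix a smooth $\chi:\C\to[0,1]$ that equals $1$ for $|z|\le\frac12$ and $0$ for $|z|\ge1$. Let $\psi$ be given by \eqref{eq:hormander} for $g=z^{-1}\partial\chi/\partial\bar z$. The right-hand side of \eqref{eq:hormander} is at most $Ce^{-\Lambda}$. Set
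\[
 Q=\frac{1-\chi}z+\psi,\qquad P=1-zQ=\chi-z\psi .
\]
Then $Q$ is entire and $\int|Q|^2(1+|z|)^{-k-4}<\infty$. So $Q$ is a polynomial of degree less than $k/2+1<k$.

Since $|z|\le L/h+\rho$, we have $(1+|z|^2)^3we^\varphi\le C(L/h)^6$. Hence
\[
 \|\psi\|_w^2+\|z\psi\|_w^2\le C(L/h)^6e^{-\Lambda}\le C/\vartheta.
\]
Next, $\|\chi\|_w^2\le e^{-(\vartheta-1)^2}\le e^{-\vartheta^2/4}\le e^{-\Lambda}$. Finally, splitting at $|z|=\vartheta/2$ and using \eqref{eq:strip},
\[
 \|(1-\chi)/z\|_w^2\le\vartheta^2e^{-\vartheta^2/4}+4\sqrt\pi/\vartheta\le C/\vartheta .
\]
Replacing $Q(z)$ by $\frac12\{Q(z)+\overline{Q(\bar z)}\}$ makes it real and increases neither $\|Q\|_w$ nor $\|P\|_w$.
\end{proof}

\subsection{A Linear Solver with Bounded Noisy Queries}

Write $z\phi_j=\sum_{i\le j+1}\alpha_{ij}\phi_i$ for $j<k$, where $\alpha_{j+1,j}>0$, and put $H'=H/h$. Given a unit vector $v$, the procedure $\mathrm{Solve}(v)$ starts from $y_0=\phi_0v$. For $j=0,\dots,k-1$ it performs two steps.
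\begin{enumerate}
\item Spend $r_j=\lceil\|y_j\|^2\varepsilon_b^2/h^2\rceil$ rounds at each of the points $\pm Ry_j/\|y_j\|$. From the averaged answers $g^\pm$, form
\[
 \frac{\|y_j\|}{2Rh}(g^+-g^-)=H'y_j+\zeta_j .
\]
If $y_j=0$, no rounds are used and $\zeta_j=0$.
\item Set $y_{j+1}=\bigl(H'y_j+\zeta_j-\sum_{i\le j}\alpha_{ij}y_i\bigr)/\alpha_{j+1,j}$.
\end{enumerate}
Let $Y$ be the linear map on polynomials with $Y\phi_j=y_j$. The output is $h^{-1}YQ$. For general $v$, put $\mathrm{Solve}(v)=\|v\|\,\mathrm{Solve}(v/\|v\|)$, with $\mathrm{Solve}(0)=0$.

\begin{proposition}[Accuracy and cost of the solver]
\label{prop:solve}
Under \eqref{eq:cond}, the output $y=\mathrm{Solve}(v)$ satisfies, for every unit vector $a$,
\[
 \E\|Hy-v\|^2\le\frac C\vartheta\|v\|^2,\qquad
 \E\langle a,Hy-v\rangle^2\le\Bigl(\|P\|_w^2+\frac{C\|\Sigma\|}{\vartheta\sigma^2}\Bigr)\|v\|^2 .
\]
The expected number of rounds is at most $2k+C(\varepsilon_b/h)^2\log k$.
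\end{proposition}

\begin{proof}
Let $\|v\|=1$. The recurrence says that $Y1=v$ and $Y(z\phi_j)=H'Y\phi_j+\zeta_j$. Let $\mathbf e$ be a unit eigenvector of $H'$ with eigenvalue $\lambda$. Writing $q=q(\lambda)+(z-\lambda)D_\lambda q$ gives the pathwise identity
\begin{equation}
 \mathbf e^\top Yq=q(\lambda)\,\mathbf e^\top v+\sum_{j<k}\langle D_\lambda q,\phi_j\rangle_w\,\mathbf e^\top\zeta_j
 \label{eq:path}
\end{equation}
for every real polynomial $q$ of degree at most $k$.

By the choice of $r_j$, the $\zeta_j$ are martingale differences whose conditional covariance is at most $\Sigma/\sigma^2$, a matrix of trace at most one. Take $q=\phi_i$ in \eqref{eq:path}, square, take expectations, and sum over $i$ and over an eigenbasis. Lemma~\ref{lem:gain} gives
\[
 \E\sum_i\|y_i\|^2\le10+2\log(k+2).
\]
This bounds the expectation of the number of rounds $2\sum_jr_j$.

Now take $q=Q$ in \eqref{eq:path}. Since $\lambda D_\lambda Q=-Q-D_\lambda P$,
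\[
 Hy-v=-P(H')v+\sum_{j<k}F_j(H')\zeta_j,\qquad
 F_j(\lambda):=-\langle Q+D_\lambda P,\phi_j\rangle_w .
\]
On $K'$, Lemmas~\ref{lem:gain} and~\ref{lem:poly} give $|P(\lambda)|\le\|P\|_w$ and $\sum_jF_j(\lambda)^2\le(\|Q\|_w+4\|P\|_w)^2\le C/\vartheta$. Both moment bounds follow from the orthogonality of martingale differences.
\end{proof}

\subsection{Full-Budget ERM Equivalence}

\begin{theorem}[Nonasymptotic calibration]
\label{thm:upper}
There is a universal $\omega_0$ with the following property. Let $m\ge3$, $\theta_N\ge3$, $\omega\ge\omega_0$, and $\ell=\log(m\kappa\theta_N)$, and suppose that
\[
 m\,\Gamma_K(b/\log m)\ge\omega^8\ell^2/\log\theta_N .
\]
Then there is a simple method such that, on every problem in Assumption~\ref{ass}, some event $\mathcal E$ of probability at least $1-C/\omega$ satisfies
\begin{align*}
 N\,\E\bigl[\|H(\widehat x-\xerm)\|^2;\mathcal E\bigr]&\le C\sigma^2/\omega,\\
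 N\,\E\bigl[\langle c,\widehat x-\xerm\rangle^2;\mathcal E\bigr]&\le C\|H^{-1}c\|^2\bigl(\|\Sigma\|+e^{-\omega\ell}\sigma^2\bigr)/\omega
 \qquad\text{for all }c\in\R^d .
\end{align*}
\end{theorem}

Part 2 of Statement~\ref{st:main} follows by letting $\omega\to\infty$ and applying Markov's inequality.

\begin{proof}
We take $\omega_0$ large enough for each inequality below.

\paragraph{Parameters.}
Put $J_0=\ell/\log\theta_N\in[1,\ell]$ and
\[
 k=\Bigl\lceil\frac m{\omega^2J_0}\Bigr\rceil,\qquad t=\frac k{\log m},\qquad h=\frac{\varepsilon_b}{\sqrt t}.
\]
The hypothesis gives $k\,\Gamma_K(b/\log m)\ge\omega^6\ell$. The two bounds of Lemma~\ref{lem:basic}(b) then yield $\vartheta^2=\theta_b^2t\ge\omega^6\ell$ and $k\ge\omega^6/2$. In particular $k\le2m/(\omega^2J_0)\le m$. Also $\vartheta^2\ge\theta_N^2/(\omega\ell)^2\ge\theta_N^2/\vartheta^4$, and $t\le m$. Therefore
\[
 \max\{\omega^3,\theta_N^{1/3}\}\le\vartheta\le\theta_N,\qquad\log(L/h)\le\ell .
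\]
The argument of $\Gamma_K$ in \eqref{eq:cond} is $b/(4\log m)$, so $\Lambda\ge\omega^6\ell/8$ by Lemma~\ref{lem:basic}(a). Thus \eqref{eq:cond} holds, $\|P\|_w^2\le\omega^{-3}e^{-\omega\ell}$, and a call of $\mathrm{Solve}$ takes at most $Ck$ rounds in expectation.

\paragraph{Localization.}
For now, ignore the limit on the number of rounds. Let $J=\lceil12J_0\rceil$ and $x_0=0$. For $0\le j<J$, put
\[
 t_j=\lceil t+2^{j-J}m/\omega^2\rceil,\qquad\varrho_j=\max\{1,\|x_j\|/R\}.
\]
Spend $t_j$ rounds at each of the points $\pm x_j/\varrho_j$. From the averaged answers $g^\pm$, set
\[
 \widetilde g_j=\tfrac12(1+\varrho_j)g^++\tfrac12(1-\varrho_j)g^-,\qquad
 x_{j+1}=x_j-\mathrm{Solve}(\widetilde g_j).
\]
Given the past, $\widetilde g_j$ has mean $\nabla f(x_j)$. Since $\varrho_j\le1+\|\nabla f(x_j)\|/(\mu R)$ and $t_j\ge t$, its total variance is at most
\[
 \frac{\varrho_j^2\sigma^2}{bt_j}\le\frac{2\sigma^2}{bt_j}+\frac{2\|\nabla f(x_j)\|^2}{\vartheta^2}.
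\]
We have $\nabla f(x_{j+1})=\{\nabla f(x_j)-\widetilde g_j\}+\{\widetilde g_j-H\,\mathrm{Solve}(\widetilde g_j)\}$. By Proposition~\ref{prop:solve}, the moments $G_j=\E\|\nabla f(x_j)\|^2$ satisfy
\[
 G_{j+1}\le\frac C\vartheta G_j+\frac{C\sigma^2}{bt_j},\qquad
 \frac C\vartheta\le\min\{\tfrac14,\theta_N^{-1/6}\}.
\]
Now $G_0\le L^2R^2=(\kappa\theta_N)^2\sigma^2/N$ and $\theta_N^{-J/6}\le e^{-2\ell}$. Hence
\[
 G_J\le\frac{\sigma^2}N+\frac{C\omega^2\sigma^2}N\sum_{j<J}4^{j-J}2^{J-j}\le\frac{C\omega^2\sigma^2}N .
\]
The expected number of rounds used is at most $2\sum_jt_j+CJk\le Cm/\omega^2$.

\paragraph{Averaging and the Final Newton Step.}
Let $m_1=\lfloor m/\omega\rfloor$. Reserve the first $m_1$ rounds for localization. Spend the next $m-2m_1$ rounds at $x_J$, and write their averaged answer as $\bar g=\nabla f(x_J)+\bar\xi'$. Use the last $m_1$ rounds to compute $y=\mathrm{Solve}(\bar g)$, and return $\widehat x=x_J-y$. Unused rounds query the origin. If a stage exceeds its allotment, or if $\|x_J\|>2R$, the method stops and returns $0$. This method is simple.

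Let $\mathcal E$ be the event that it does not stop in this way. By Markov's inequality,
\[
 \Pp(\mathcal E^c)\le C/\omega+G_J/(\mu R)^2\le C/\omega+C\omega^2/\theta_N^2\le C/\omega .
\]
On $\mathcal E$, each stage agrees with its untruncated version, and
\[
 H(\widehat x-\xerm)=(\bar\xi-\bar\xi')+(\bar g-Hy).
\]
The first term is centered, with covariance $\{(N-2m_1b)^{-1}-N^{-1}\}\Sigma\preceq C\Sigma/(\omega N)$. For the second term, note that the second moment of $\bar g$, restricted to the event that the last stage is reached, is at most $C\omega^2\sigma^2/N$. Apply Proposition~\ref{prop:solve} conditionally on the first $m-m_1$ rounds. With $\vartheta\ge\omega^3$ and $\|P\|_w^2\le\omega^{-3}e^{-\omega\ell}$, this proves both bounds; for the second, take $a$ parallel to $H^{-1}c$.
\end{proof}

\section{Finite Spectra}
\label{app:finite}

Both upper bounds in this section use logarithmic potentials as test functions in \eqref{eq:gamma}. The lower bound uses a dual family of circles.

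\subsection{Arbitrary Sets of Eigenvalues}

\begin{proof}[Proof of Statement~\ref{st:finite}, part 1]
We may assume that $K=\{\lambda_1<\dots<\lambda_n\}$. Define
\[
 q_i=\frac1T\Bigl(1+\sum_{j<i}q_j\log\frac{\lambda_i}{\lambda_j}\Bigr),\qquad
 v(z)=1+\sum_jq_j\log|1-z/\lambda_j| .
\]
Let $|z-\lambda_i|\le\varepsilon_b$, where $\varepsilon_b<\mu$. Then $\log|1-z/\lambda_i|\le-T$, and $|z-\lambda_j|\le\max\{\lambda_i,\lambda_j\}$ for $j\ne i$. Hence $v(z)\le0$. Since $v(0)=1$, Lemma~\ref{lem:basic}(c), applied to $v/\sum_jq_j$, gives $B_K(b)\le\sum_jq_j$. Unrolling the recursion and using the AM--GM inequality,
\[
 \sum_jq_j=\sum_{r\ge0}\frac1{T^{r+1}}\sum_{j_0<\dots<j_r}\prod_{i=1}^r\log\frac{\lambda_{j_i}}{\lambda_{j_{i-1}}}
 \le\frac nT\sum_{r\ge0}\frac{(n\log\kappa/T)^r}{(r!)^2}\le\frac nTe^{2\sqrt{n\log\kappa/T}}.\qedhere
\]
\end{proof}

\subsection{Geometric Spectra}

Rescale so that $\mu=1$. Put $\Delta=n^{-1}\log\kappa$ and $\lambda_j=e^{j\Delta}$ for all $j\in\mathbb Z$.

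\begin{lemma}
\label{lem:sum}
Let $1/\log\kappa\le a<\frac12$ and $F(\zeta)=\sum_{j\ne0}\lambda_j^{-a}\log|1-\lambda_j/\zeta|$. If $|\zeta-1|\le1/(16n^2)$, then
\[
 -\frac\Delta{12}-1\le F(\zeta)-\frac{\pi\cot\pi a}{a\Delta}\le\log n+5 .
\]
\end{lemma}

\begin{proof}
Pairing $j$ with $-j$ and expanding the logarithm gives
\[
 F(1)=\frac\Delta{4\sinh^2(a\Delta/2)}-\sum_{r\ge1}\frac1r\Bigl(\frac1{e^{(r-a)\Delta}-1}+\frac1{e^{(r+a)\Delta}-1}\Bigr).
\]
For $y>0$ we have $0\le y^{-2}-\sinh^{-2}y\le\frac13$ and $0\le y^{-1}-(e^y-1)^{-1}\le\min\{\frac12,y^{-1}\}$. Also $a^{-2}-\sum_{r\ge1}2/(r^2-a^2)=a^{-1}\pi\cot\pi a$, and $(r\pm a)\Delta\ge r/(2n)$. Therefore
\[
 -\frac\Delta{12}\le F(1)-\frac{\pi\cot\pi a}{a\Delta}\le\sum_{r\ge1}\frac{\min\{1,4n/r\}}r\le\log n+4 .
\]
Since $1-e^{-\Delta}\ge1/(2n)$, on the given disc we have $|\zeta|\ge\frac12$ and $|\zeta-\lambda_j|\ge\max\{1,\lambda_j\}/(4n)$ for $j\ne0$. Hence
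\[
 |\nabla F(\zeta)|\le\sum_{j\ne0}\frac{\lambda_j^{1-a}}{|\zeta|\,|\zeta-\lambda_j|}
 \le16n\sum_{j\ge1}e^{-aj\Delta}\le\frac{16n}{a\Delta}\le16n^2 ,
\]
so that $|F(\zeta)-F(1)|\le1$.
\end{proof}

\begin{proof}[Proof of Statement~\ref{st:finite}, part 2]
\emph{Lower bound.} Let $a=a_+$. If $a\log\kappa<1$, the bound follows from $\Gamma_K(b)\le1+T$. Otherwise put $\delta=e^{-T}/(16n^2\kappa^2)$, and let $u$ be admissible with $u(0)>-\infty$. We use the Hadamard representation of subharmonic functions of order zero \citep[Section~4.2]{hk}: every $u\in\cL$ with $u(0)>-\infty$ has the form
\[
 u(z)=u(0)+\int\log|1-z/\zeta|\,d\mathsf m(\zeta),
\]
where $\mathsf m$ is a positive measure of mass at most one.

For $0\le j\le n$, admissibility gives $u\le(\delta\kappa\theta_b)^2\le\kappa^{-2}$ on the circle $|z-\lambda_j|=\delta\lambda_j$. Average $u$ over these circles with weights $\lambda_j^{-a}/W$, where $W=\sum_{j=0}^n\lambda_j^{-a}$. This gives
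\begin{equation}
 u(0)\le\kappa^{-2}-\frac1W\int\Psi\,d\mathsf m,\qquad
 \Psi(\zeta):=\sum_{j=0}^n\lambda_j^{-a}\log\frac{\max\{|\zeta-\lambda_j|,\delta\lambda_j\}}{|\zeta|}.
 \label{eq:dual}
\end{equation}
Away from $0$, the function $\Psi$ is continuous on the Riemann sphere and harmonic off the circles. It tends to $+\infty$ at $0$. Its minimum is therefore attained on one of the circles, say the $i$th.

On that circle $\operatorname{Re}\zeta\ge\frac12$. Thus $\log|1-\lambda_j/\zeta|$ is at most $0$ for $j<0$ and at most $\log(3\lambda_j)$ for $j>n$. Completing the sum to all of $\mathbb Z$, we get
\[
 \Psi(\zeta)\ge\lambda_i^{-a}\{\log(\delta/2)+F(\zeta/\lambda_i)\}-\sum_{j>n}\lambda_j^{-a}\log(3\lambda_j).
\]
Since $\pi\cot(\pi a)/(a\Delta)=T_+$, Lemma~\ref{lem:sum} shows that the expression in braces is nonnegative. With $x=e^{-a\Delta}$, we have $W\ge(1-e^{-1})/(1-x)$, and the last sum is at most
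\[
 \frac{\kappa^{-a}}{1-x}\Bigl(\log3+(n+1)\Delta+\frac1a\Bigr)\le\frac{4\kappa^{-a}\log\kappa}{1-x}.
\]
Now \eqref{eq:dual} gives $u(0)\le\kappa^{-2}+7\kappa^{-a}\log\kappa\le3T_+\kappa^{-a}$.

\emph{Upper bound.} Let $a=\max\{a_-,1/\log\kappa\}$, so that $\pi\cot(\pi a)/(a\Delta)\le T_-$. Let $|z-\lambda_i|\le\varepsilon_b$ with $0\le i\le n$. Since $\varepsilon_b=e^{-T}\le1/(32n^2)$, Lemma~\ref{lem:sum} applies at $\lambda_i/z$, and
\[
 \sum_{j\in\mathbb Z}\lambda_j^a\log|1-z/\lambda_j|
 =\lambda_i^a\{\log|1-z/\lambda_i|+F(\lambda_i/z)\}
 \le\lambda_i^a(-T+T_-+\log n+5)\le-1 .
\]
These points satisfy $|z|\le2\kappa$ and $\operatorname{Re}z\ge\frac34|z|$. For $\lambda_j\ge4\kappa$, it follows that
\[
 \frac{16\kappa}{\lambda_j}\log\Bigl|1-\frac z{4\kappa}\Bigr|\le-\frac{2|z|}{\lambda_j}\le\log\Bigl|1-\frac z{\lambda_j}\Bigr| .
\]
In the sum over $\mathbb Z$, replace each logarithm with $\lambda_j\ge4\kappa$ by the left-hand side, and then add $1$. The resulting function $v$ satisfies $v(0)=1$ and $v\le0$ on the $\varepsilon_b$-neighborhood of $K$. Up to a constant, it is the logarithmic potential of a compactly supported measure of mass
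\[
 \sum_{\lambda_j<4\kappa}\lambda_j^a+16\kappa\sum_{\lambda_j\ge4\kappa}\lambda_j^{a-1}
 \le\frac{5(4\kappa)^a}{1-e^{-a\Delta}}\le20n\kappa^a\le55n\kappa^{a_-}.
\]
Divide $v$ by this mass and apply Lemma~\ref{lem:basic}(c).
\end{proof}

\begin{proof}[Proof of Statement~\ref{st:transition}]
For part 1, we have $\theta_N=\kappa^\tau\sqrt m$. If $m\le\kappa$, then $\ell^2/\log\theta_N\le C_\tau\log\kappa$, and the value of $T$ at batch size $b/\log m$ is eventually at least $\frac\tau2\log\kappa$. By Statement~\ref{st:finite} and \eqref{eq:range}, the sufficient threshold in Statement~\ref{st:main} is at most
\[
 C_\tau\min\bigl\{n\,e^{4\sqrt{n/\tau}},\ \sqrt\kappa\log\kappa\bigr\}.
\]
This proves the upper bound.

For the geometric spectrum, $T_+\asymp\log\kappa$, so the necessary condition gives $m\ge c_\tau\kappa^{a_+}$. The root of $a\tan(\pi a)=\pi x$ satisfies $a\ge c\min\{\sqrt x,1\}$ and $\pi(\frac12-a)\le\cot\pi a\le1/(2\pi x)$. Here $x\asymp n/\log^2\kappa$, and both lower bounds follow.

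In part 2, $T_\pm/T\to1$, and this remains true after replacing $b$ by $b/\log m$ with $m\le\kappa$. Hence $a_\pm\to a$. The factors $n$, $T_+$, and $\ell$ are all $\kappa^{o(1)}$, so Statements~\ref{st:main} and~\ref{st:finite} give the claim.
\end{proof}

\section{Calibration without Spectral Information}
\label{app:adaptive}

\begin{proof}[Proof of Statement~\ref{st:adaptive}]
Let $k=\lfloor m/\log m\rfloor$. All stochastic orders below are uniform over Assumption~\ref{ass}.

\paragraph{The Solver.}
Given $v\ne0$, run $k$ steps of the Arnoldi process from $q_1=v/\|v\|$, stopping early at a breakdown. Obtain each product from one round at each of the points $\pm Rq_j$, as $(g^+-g^-)/(2R)=Hq_j+e_j$. The $q_j$ are orthonormal, so this is the exact Arnoldi process for $\widetilde H=H+E$, where $E=\sum_je_jq_j^\top$. Return a vector $y\in\operatorname{span}\{q_j\}$ that minimizes $\|\widetilde Hy-v\|$. For $v=0$, return $0$.

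For the analysis, put $h=m\varepsilon_b$. By Lemma~\ref{lem:basic}(b), $\theta_b^2/m^5\ge m\Gamma_K(b/m^6)\to\infty$, so $\vartheta=\theta_b/m\gg m^{3/2}$. The argument of $\Gamma_K$ in \eqref{eq:cond} is $b/(4km^2)\ge b/m^6$. Hence eventually $\Lambda\ge10\log(\kappa\theta_N)$. Since $L/h\le\kappa\theta_N$, Lemma~\ref{lem:poly} applies and eventually gives $\|P\|_w\le1/(\kappa\theta_N)\le h/L$.

We have $\E\|E\|_F^2\le k\varepsilon_b^2$, so $\|E\|\le h/8$ with probability tending to one. We work on this event. The map $Yq=q(\widetilde H/h)v$ satisfies the pathwise identity \eqref{eq:path} with $\zeta_j=EY\phi_j/h$. Put $\|Y\|_F^2=\sum_j\|Y\phi_j\|^2$. The first two bounds of Lemma~\ref{lem:gain} give
\[
 \|Y\|_F\le\|v\|+4\Bigl(\sum_j\|\zeta_j\|^2\Bigr)^{1/2}\le\|v\|+\tfrac12\|Y\|_F .
\]
The vector $YQ/h$ lies in the span of the $q_j$. By minimality,
\[
 \|\widetilde Hy-v\|\le\|YP\|\le2\|P\|_w\|v\|\le2h\|H^{-1}v\|.
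\]
Together with $\|Ey\|\le\frac h8(\|H^{-1}v\|+\|Hy-v\|/\mu)$, this gives
\begin{equation}
 \|Hy-v\|\le3h\|H^{-1}v\| .
 \label{eq:gmres}
\end{equation}

\paragraph{Two Newton Steps.}
Spend one round at the origin. Its averaged answer $g$ satisfies $\|H^{-1}g\|=O_\Pp(R)$. In the next $2k$ rounds, apply the solver to $g$ and set $x_1=-y$. By \eqref{eq:gmres}, $\|\nabla f(x_1)\|=O_\Pp(hR)$. In particular, $\|x_1\|\le2R$ with probability tending to one; if this fails, return $0$.

Spend $m-4k-1$ rounds at $x_1$. Their averaged answer $\bar g=\nabla f(x_1)+\bar\xi'$ has norm $O_\Pp(hR)$. In the last $2k$ rounds, apply the solver to $\bar g$, and return $\widehat x=x_1-y$. As before,
\[
 H(\widehat x-\xerm)=(\bar\xi-\bar\xi')+(\bar g-Hy).
\]
The first term is $o_\Pp(\sigma/\sqrt N)$ because $k=o(m)$. By \eqref{eq:gmres}, the second is $O_\Pp(hR/\vartheta)$. This is also $o_\Pp(\sigma/\sqrt N)$, because $hR=m^{3/2}\sigma/\sqrt N$ and $\vartheta\gg m^{3/2}$.
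\end{proof}

\end{document}
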